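\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,array,algorithm,algorithmic,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{assumption}{H\!}
\newcommand{\C}{\mathcal C}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Hs}{\mathsf H}
\newcommand{\Av}{\mathbb A_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{On the Exact Rates of the Online Frank-Wolfe Algorithm\\ over Arbitrary Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the online Frank-Wolfe algorithm for i.i.d.\ smooth losses with a strongly
convex mean. Lafond, Wai and Moulines bounded its anytime error by $\OO(\log^2t/t)$ and its average
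regret by $\OO(\log^3T/T)$ when the minimizer is an interior point, and treated polytopes by adding
away steps. We show that the unmodified algorithm attains the optimal orders $\OO(\log\log t/t)$ and
$\OO(\log T/T)$ on \emph{every} compact convex set, and we find sharp leading constants. If $\Hs$
and $\Sigma$ are the Hessian and the gradient covariance at the minimizer, the anytime error is
almost surely at most $(\lambda_{\max}(\Hs^{-1}\Sigma)+o(1))\log\log t/t$. No online algorithm has a
smaller constant, even with unlimited computation. With step size $K/(t+K-1)$, the regret constant is
at most $K/(K-1)$ times the Cram\'er--Rao value $\frac12\tr(\Hs^{-1}\Sigma)$. For interior minimizers
and for nondegenerate minimizers on polytopes, we obtain the exactly optimal constants for both
criteria, without away steps and without tuning.
\end{abstract}

\section{Introduction}
The Frank-Wolfe (FW) algorithm \cite{fw,jaggi} accesses its constraint set $\C$ only through linear
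optimization, which is often much cheaper than projection. Its online version (O-FW), due to Hazan
and Kale \cite{hk}, takes one FW step per round on the average of the losses seen so far. We ask how
much statistical accuracy is lost by doing so little work per sample.

For a strongly convex stochastic cost, Lafond, Wai and Moulines \cite[Theorem 1]{lwm} proved that
O-FW with step size $2/(t+1)$ has anytime error $\OO(\log^2t/t)$ and average regret
$\OO(\log^3T/T)$, provided that the minimizer is interior to $\C$. They obtained the same rates on
polytopes for an away-step variant (O-AW). Their constants are inversely proportional to the squared
distance to the boundary, or to the squared pyramidal width. They left open whether O-FW needs the
interior assumption.

Other fast projection-free methods are \emph{hybrid} schemes that must be tuned to the problem.
Garber and Hazan \cite{gh} obtain regret $\OO(\log T/T)$ on polytopes. The restarted stochastic
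sliding method of Lan and Zhou \cite{lz} reaches expected error $\varepsilon$ on any compact convex
set with $\OO(1/\varepsilon)$ samples and linear optimizations, so the order $\log T/T$ is already
within reach of a hybrid scheme. The leading constants of these guarantees depend on the size or
shape of $\C$ and on global constants of the loss.

We show that plain O-FW does better. With no assumption on the geometry of $\C$, it attains the
optimal orders with high probability, uniformly in time (Theorem~\ref{thm:finite}). Our main result,
Theorem~\ref{thm:main}, bounds the leading constants using only the Hessian and the noise covariance
at the minimizer. The diameter, the smoothness constant and all geometric condition numbers
disappear. In both settings of \cite{lwm}, Theorem~\ref{thm:lower} shows that no online algorithm has
better constants, for almost every Gaussian instance. To our knowledge, optimal constants were not
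previously known for any projection-free method. Table~\ref{tab} gives a comparison.

\begin{table}[h]
\renewcommand{\arraystretch}{1.4}
\centering\small
\begin{tabular}{|l||l|c|c|}
\hline
& Settings & Regret bound & Anytime bound\\ \hline
Hazan \& Kale \cite{hk} & O-FW, any set, convex & $\tilde\OO(T^{-1/2})$ & $\tilde\OO(t^{-1/2})$\\ \hline
Lafond et al.\ \cite{lwm} & O-FW, interior; O-AW, polytope & $\OO(\log^3T/T)$ & $\OO(\log^2t/t)$\\ \hline
Garber \& Hazan \cite{gh} & Hybrid, polytope & $\OO(\log T/T)$ & --\\ \hline
Lan \& Zhou \cite{lz} & Hybrid, any set & $\OO(\log T/T)$ in mean & $\OO(1/t)$ in mean\\ \hline
This work & O-FW, any set & $\frac{K}{K-1}\,\frac\tau2\,\frac{\log T}{T}$ & $\lambda\,\frac{\log\log t}{t}$\\ \hline
Lower bound & Any algorithm & $\frac\tau2\,\frac{\log T}{T}$ & $\lambda\,\frac{\log\log t}{t}$\\ \hline
\end{tabular}
\caption{The last two rows show almost sure leading terms, with
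$\tau=\tr(\Hs^{-1}\Sigma)$ and $\lambda=\lambda_{\max}(\Hs^{-1}\Sigma)$. The lower bound holds on any
set with nonempty interior. The bound of \cite{gh} allows adversarial losses. The row for \cite{lz}
refers to playing the output of the last completed restart.}\label{tab}
\end{table}

\textbf{Related Works.} Recursive gradient estimators give the rate $\tilde\OO(T^{-1/2})$ for convex
stochastic costs at a constant cost per round \cite{xie,zhang}. Against adversarial convex losses in
high dimension, one linear optimization per round cannot beat average regret $T^{-1/4}$
\cite{weibel}. For stochastic gradient descent, time-uniform bounds with an iterated logarithm appear
in \cite{rss}, and their order is shown to be tight in \cite{cfw}. Exact almost sure constants are
known for unconstrained averaged stochastic approximation \cite{pelletier}. Duchi and Ruan \cite{dr}
identify the optimal covariance under constraints, and attain it on nondegenerate polyhedral problems
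with one projection per round.

Three earlier ideas enter our proofs. The duality gap is a classical Lyapunov function for
continuous-time best-response dynamics \cite{hs}. We regularize it by minimizing over a contracted
copy of $\C$, as in contracting-point methods \cite{dn}. Lower bounds that hold for almost every
parameter go back to Rissanen \cite{rissanen}.

\textbf{Notation.} We work in $\RR^n$ with the Euclidean norm $\|\cdot\|$. The diameter of $\C$ is
$\bar\rho$, and $P_U$ is the orthogonal projection onto a subspace $U$. The letter $c$ denotes a
universal constant that may change from line to line.

\section{Problem Setup and Algorithm}
The setting is that of \cite{hk,lwm}. The set $\C\subset\RR^n$ is compact and convex. The losses
$f_t=f(\cdot\,;\omega_t)$ are i.i.d.\ with mean $f$, and $f_t$ is revealed after $\theta_t\in\C$ is
played. The aggregated loss, the anytime error and the regret are
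\[
F_t=\frac1t\sum_{s=1}^tf_s,\qquad h_t=f(\theta_t)-\min_{\C}f,\qquad \Reg_T=\frac1T\sum_{t=1}^Th_t .
\]
Throughout, $K\ge2$ is fixed and $\gamma_t=K/(t+K-1)$. The choice $K=2$ is the step size in the main
theorem of \cite{lwm}. Ties in Algorithm~\ref{alg} may be broken by any measurable rule.

\begin{algorithm}[H]
\caption{Online Frank-Wolfe (O-FW) \cite{hk,lwm}.}\label{alg}
\begin{algorithmic}[1]
\STATE Fix any $\theta_1\in\C$.
\FOR{$t=1,2,\dots$}
\STATE Play $\theta_t$, then observe $f_t$.
\STATE Find $a_t\in\arg\min_{a\in\C}\ip{\nabla F_t(\theta_t)}{a}$ and set
$\theta_{t+1}=\theta_t+\gamma_t(a_t-\theta_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Remark}[Invariance]\label{rem:inv}
O-FW uses no constant of the problem and commutes with invertible affine changes of variables. We may
therefore choose coordinates freely in the analysis.
\end{Remark}

\begin{Remark}[Cost of a round]
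As in \cite{lwm}, computing $\nabla F_t$ requires all past losses in general. For the examples of
Section~\ref{sec:ex}, running sums suffice.
\end{Remark}

\section{Main Results}
We state the results here and prove them in the appendices. Our first two assumptions are as follows.

\begin{assumption}\label{h1}
The losses are differentiable near $\C$, with $\EE\nabla f_t=\nabla f$. On $\C$, each $\nabla f_t$ is
$L$-Lipschitz and each $\nabla f_t-\nabla f$ is $\ell$-Lipschitz. For some $\sigma>0$ and all
$\theta\in\C$, $\EE\exp(\|\nabla f_t(\theta)-\nabla f(\theta)\|^2/\sigma^2)\le e$.
\end{assumption}

\begin{assumption}\label{h2}
The function $f$ is convex on $\C$. There are $\theta^\star\in\C$ and $\mu>0$ such that
$f(\theta)-f(\theta^\star)\ge\frac\mu2\|\theta-\theta^\star\|^2$ for all $\theta\in\C$.
\end{assumption}

Both hold under the hypotheses of \cite[Theorem 1]{lwm}, where smoothness is read as Lipschitz
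continuity of the gradient, as in the proof given there. Indeed, one can take $\ell=2L$; coordinates
that are sub-Gaussian with parameter $\sigma_D$ give $\sigma^2=4n\sigma_D^2$; and strong convexity
implies H\ref{h2}. The individual losses need not be convex. To define exact constants we also need a
Hessian.

\begin{assumption}\label{h3}
The function $f$ is $C^2$ near $\theta^\star$, and $\Hs=\nabla^2f(\theta^\star)$ is positive definite.
\end{assumption}

\subsection{Upper Bounds}
Let $\Sigma$ be the covariance of $\nabla f_1(\theta^\star)$. For a subspace $U$ with basis matrix
$\mathsf U$, let $\lambda_U$ and $\tau_U$ be the largest eigenvalue and the trace of
$(\mathsf U^\top\Hs\mathsf U)^{-1}\mathsf U^\top\Sigma\mathsf U$, with both equal to zero if
$U=\{0\}$. They do not depend on the basis, and they increase with $U$.

Let $\C^\star$ be the face of $\C$ that contains $\theta^\star$ in its relative interior. We use the
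subspaces
\[
V=\operatorname{span}(\C^\star-\theta^\star),\qquad
U=\operatorname{span}\big\{u\in\overline{\operatorname{cone}}(\C-\theta^\star):
\ip{\nabla f(\theta^\star)}{u}=0\big\}.
\]
Since $\theta^\star$ can move both ways along $V$, we have $\nabla f(\theta^\star)\perp V$ and
$V\subset U$. We call $\theta^\star$ \emph{nondegenerate} if $U=V$. Interior minimizers are
nondegenerate, and on a polytope the condition is strict complementarity.

\medskip\noindent\textbf{Asymptotic Analysis.} The following is our main theorem.

\begin{Theorem}\label{thm:main}
Assume H\ref{h1}--H\ref{h3}. On any compact convex set $\C$, O-FW satisfies almost surely
\begin{align}
\limsup_{t\to\infty}\frac{t\,h_t}{\log\log t}
&\le\lambda_U\le\lambda_{\max}(\Hs^{-1}\Sigma),\label{eq:lil}\\
\limsup_{T\to\infty}\frac{T\,\Reg_T}{\log T}
&\le\frac{\tau_U}2+\frac{\tau_U-\tau_V}{2(K-1)}
\le\frac K{K-1}\cdot\frac{\tr(\Hs^{-1}\Sigma)}2.\label{eq:reg}
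\end{align}
In particular, if $\theta^\star$ is nondegenerate, the regret constant is at most $\tau_U/2$ for
every $K\ge2$.
\end{Theorem}

\noindent\textbf{Finite-time Analysis.} The proof of Theorem~\ref{thm:main} starts from a
non-asymptotic bound, which does not use H\ref{h3}. For $\epsilon\in(0,1)$, put
\[
n_\epsilon=n+\log(1/\epsilon),\qquad
B=\frac{\ell^2\bar\rho^2}{\mu}\,n_\epsilon\log\Big(2+\frac{n_\epsilon\ell^2}{\mu^2}\Big).
\]

\begin{Theorem}\label{thm:finite}
Assume H\ref{h1} and H\ref{h2}. On any compact convex set $\C$, with probability at least
$1-\epsilon$, O-FW satisfies for all $t\ge1$ and $T\ge2$
\begin{align*}
h_{t+1}&\le\frac ct\Big[K^2L\bar\rho^2+\frac{\sigma^2}\mu\log\frac{\log(8t)}\epsilon+B\Big],\\
\Reg_T&\le\frac{h_1}T+\frac cT\Big[\Big(K^2L\bar\rho^2+\frac{\sigma^2}\mu\Big)\log T
+\frac{\sigma^2}\mu\log\frac1\epsilon+B\Big].
\end{align*}
\end{Theorem}

This answers the question of \cite{lwm}: O-FW does not need the interior assumption. The term $B$
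does not grow with time. It comes from the following variant of \cite[Proposition 1]{lwm}, which
controls the \emph{increments} of the gradient error.

\begin{Prop}\label{prop:inc}
Assume H\ref{h1}. Let $W_t=F_t-f$ and $\kappa_t=14\ell\sqrt{n_\epsilon\log(2t)/t}$. With probability
at least $1-\epsilon$,
\[
\|\nabla W_t(x)-\nabla W_t(y)\|\le\kappa_t\big(\|x-y\|+\bar\rho/t\big)
\qquad\text{for all }t\ge1\text{ and }x,y\in\C.
\]
\end{Prop}

The term $L\bar\rho^2$ in Theorem~\ref{thm:finite} cannot be dropped. For
$f_t=\frac L2\|\cdot\|^2$ on the unit simplex, a combination of $t\le n/2$ vertices has error at
least $L/(4t)$ \cite{jaggi}. Hence the convergence in Theorem~\ref{thm:main} is not uniform over
instances.

\subsection{Lower Bounds}
Given positive definite $\Hs$ and $\Sigma$, consider the Gaussian instances
\begin{equation}\label{eq:gauss}
f_t(\theta)=\tfrac12(\theta-\omega_t)^\top\Hs(\theta-\omega_t),\qquad
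\omega_t\sim\mathcal N(\vartheta,\Hs^{-1}\Sigma\Hs^{-1}),\qquad\vartheta\in\RR^n.
\end{equation}
They satisfy H\ref{h1}--H\ref{h3}, with Hessian $\Hs$ and gradient covariance $\Sigma$.

\begin{Theorem}\label{thm:lower}
Fix any online algorithm. It may be randomized, know $\C$, $\Hs$ and $\Sigma$, and use unlimited
computation. Let $\vartheta$ range over the interior of $\C$, or over all of $\RR^n$ if $\C$ is a
polytope. For Lebesgue-almost every such $\vartheta$, the minimizer is nondegenerate and, almost
surely,
\[
\limsup_{t\to\infty}\frac{t\,h_t}{\log\log t}\ge\lambda_U,\qquad
\liminf_{T\to\infty}\frac{T\,\Reg_T}{\log T}\ge\frac{\tau_U}2.
\]
By Theorem~\ref{thm:main}, O-FW attains both bounds with equality.
\end{Theorem}

At a degenerate minimizer, an excess of order $1/K$ in \eqref{eq:reg} can occur.

\begin{Prop}\label{prop:tri}
Let $q\in(0,1)$ and $\C=\operatorname{conv}\{(0,0),(1,q),(-1,q)\}$. Let
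$f_t(x,y)=\frac12(x^2+y^2)+\omega_tx$, where the $\omega_t$ are independent uniform signs. Then
$\tau_U=1$, $\tau_V=0$, and O-FW satisfies almost surely
\[
\liminf_{T\to\infty}\frac{T\,\Reg_T}{\log T}\ge\frac{1-q/2}{2-1/K+q}.
\]
\end{Prop}

Letting $q\to0$, the worst-case regret constant of O-FW, in units of $\tau_U$, lies between
$K/(2K-1)$ and $K/(2K-2)$. We do not determine its exact value. Nor do we claim instance-wise
optimality at a curved boundary point, where the curvature of $\C$ may allow smaller constants.

\section{Sketch of the Proof of Theorem~\ref{thm:main}}
This section is informal. Take $\theta^\star=0$, $\Hs=I$, $f_t(0)=0$ and $S_t=tF_t$. Let
$g_t=\ip{\nabla F_t(\theta_t)}{\theta_t-a_t}$ be the duality gap, and let $\bar\xi_t$ be the gradient
error of $F_t$ at $0$.

The analysis in \cite{lwm} follows $f(\theta_t)$ and multiplies the gradient error by the diameter
of $\C$. A geometric assumption is then needed to absorb this term. We follow $S_t(\theta_{t+1})$
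instead. Its increment is about $h_t-Kg_t+\OO(1/t)$ plus a martingale difference, and
$g_t\gtrsim h_t-\frac12\|\bar\xi_t\|^2$. The gradient error now enters \emph{squared}, and $K>1$
gives a negative drift. This yields Theorem~\ref{thm:finite}.

For \eqref{eq:lil}, the same inequality suggests bounding $th_t$ by
$t(g_t+\frac12\|\bar\xi_t\|^2)$. The gap is not a smooth function of the data, so we replace it by
\[
\beta^{-1}\Big(F_{t-1}(\theta_t)-\min_{(1-\beta)\theta_t+\beta\C}F_{t-1}\Big).
\]
The resulting potential has a noise term $\ip{w_t}{\xi_t}$ and a drift of at most
$-\frac12\|w_t\|^2$, with the \emph{same} predictable vector $w_t$. The normalized random walk
$\frac t2\|\bar\xi_t\|^2$ has this balance too, so the potential obeys the same upper law of the
iterated logarithm. The regularization costs $\OO(1/\beta)$, which is negligible against
$\log\log t$.

For \eqref{eq:reg}, we must remove the second-order cost $K^2\|a_t\|^2/(2t)$ of each step. The atoms
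$a_t$ concentrate on the face $\C^\star$, and the component $z_t$ of $\nabla S_t(\theta_t)$ along
this face is a random walk with a restoring force. An energy balance for $z_t$ shows that, on
average, the gap pays for the whole second-order cost, with a surplus of $\tau_V/(2t)$.

\section{Examples}\label{sec:ex}
We specialize the bounds to two problems from \cite{lwm}; no experiments are reported. In both,
$f_t(\theta)=\frac12(y_t-\ip{x_t}\theta)^2$, where $x_t$ is bounded and $\Hs=\EE[x_tx_t^\top]$ is
positive definite. The noise $y_t-\ip{x_t}{\bar\theta}$ is centered, sub-Gaussian, independent of
$x_t$, and has variance $s^2$.

\subsection{Example: Online matrix completion}
Here $x_t$ is a uniformly drawn basis matrix and $\C$ is a trace-norm ball. If the radius is at most
the trace norm of $\bar\theta$, the minimizer lies on the boundary of a non-polyhedral set, and
neither case of \cite[Theorem 1]{lwm} applies. Theorems~\ref{thm:main} and~\ref{thm:finite} apply
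for every radius. If $\bar\theta\in\C$, possibly on the boundary, then $\Sigma=s^2\Hs$ and
$\limsup th_t/\log\log t\le s^2$, whatever the size of the matrix.

\subsection{Example: Online LASSO}
Let $\C$ be an $\ell_1$ ball. If $\bar\theta$ is interior, the constants in Theorem~\ref{thm:main}
are $s^2$ and $ns^2/2$, however badly conditioned the design is. If $\bar\theta\notin\C$ and
$\theta^\star$ is nondegenerate with $k$ nonzero entries, then $U=V$ has dimension $k-1$. Only the
noise along the optimal face then contributes, although O-FW never takes an away step.

\appendix

\section{Proof of Proposition~\ref{prop:inc}}
We use Pinelis' inequality \cite[Theorem 3.5]{pinelis}: a sum of $t$ martingale differences in a
Hilbert space, each of norm at most $b$, has norm larger than $b\sqrt{2tu}$ with probability at most
$2e^{-u}$.

Take a $(\bar\rho/t^2)$-net of $\C$, contained in $\C$, with at most $(1+2t^2)^n\le(2t)^{2n}$ points.
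Put $u=6n_\epsilon\log(2t)$. The bound
$\|\nabla W_t(x)-\nabla W_t(y)\|\le\ell\sqrt{2u/t}\,\|x-y\|$ holds for all pairs in the net, except
with probability $2(2t)^{4n}e^{-u}\le\epsilon/(2t^2)$. These probabilities sum to less than
$\epsilon$. Since $\nabla W_t$ is $\ell$-Lipschitz, for arbitrary $x,y\in\C$ we obtain the bound
\[
\ell\sqrt{2u/t}\,\big(\|x-y\|+2\bar\rho/t^2\big)+2\ell\bar\rho/t^2
\le4\ell\sqrt{2u/t}\,\big(\|x-y\|+\bar\rho/t\big).
\]
It remains to note that $4\sqrt{12}<14$.\qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
\subsection{Preliminaries}
Let $(\mathcal F_t)$ be a filtration. Unless stated otherwise, it is generated by the losses, so that
$\theta_t$ is $\mathcal F_{t-1}$-measurable. For $v>0$, call an adapted sequence $(D_t)$ a
\emph{$v$-sequence} if $\EE[e^{D_t/v}\mid\mathcal F_{t-1}]\le1$. By H\"older's inequality, the sum of
a $v$-sequence and a $v'$-sequence is a $(v+v')$-sequence. The next lemma is a standard peeling
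argument.

\begin{Lemma}\label{lem:ville}
Let $(D_t)$ be a $v$-sequence, $\alpha\in(0,1]$, $p>1$ and $c_p=\sum_{j\ge1}j^{-p}$. Each of the
following holds for all $t\ge1$ with probability at least $1-\epsilon$:
\[
\text{(a)}\ \ \sum_{s\le t}D_s\le v\log\frac1\epsilon,\qquad
\text{(b)}\ \ \sum_{s\le t}(s/t)^\alpha D_s\le2^\alpha v\log\frac{c_p(\log_22t)^p}\epsilon.
\]
\end{Lemma}
\begin{proof}
Part (a) is Ville's inequality for the supermartingale $\exp(\sum_{s\le t}D_s/v)$. By Jensen's
inequality, $((s/2^j)^\alpha D_s)_{s\le2^j}$ is a $v$-sequence. Apply (a) to it at level
$\epsilon/(c_pj^p)$ for each $j\ge1$. For $2^{j-1}\le t<2^j$, multiply by
$(2^j/t)^\alpha\le2^\alpha$.
\end{proof}

We need two more elementary facts. First, suppose that $Y_t\ge0$ and
$Y_t\le(1-\frac\alpha{t-1})Y_{t-1}+y_t$ for $t>t_1\ge1$. Since
$1-\frac\alpha{t-1}\le(\frac{t-1}t)^\alpha$,
\begin{equation}\label{eq:unroll}
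Y_t\le(t_1/t)^\alpha Y_{t_1}+\sum_{t_1<s\le t}(s/t)^\alpha y_s,
\qquad\text{and moreover}\qquad\sum_{s\le t}\frac{(s/t)^\alpha}s\le\frac1\alpha.
\end{equation}
Second, for a real random variable $X$,
\begin{equation}\label{eq:subg}
\EE X=0,\quad\EE e^{X^2/b^2}\le e\quad\Longrightarrow\quad
\EE e^{uX}\le e^{u^2b^2}\ \text{ for all }u\in\RR.
\end{equation}
For $|u|b\le1$ this follows from $e^x\le x+e^{x^2}$ and Jensen's inequality. For $|u|b>1$ it follows
from $uX\le u^2b^2/2+X^2/(2b^2)$.

\subsection{The potential}
Translate so that $\theta^\star=0$, and subtract constants so that $f_t(0)=f(0)=0$. Define
\[
S_t=tF_t,\quad\eta_t=f_t-f,\quad\xi_t=\nabla\eta_t(0),\quad M_t=\sum_{s\le t}\xi_s,\quad
\bar\xi_t=\frac{M_t}t,\quad Q_t=\frac{\|M_t\|^2}t.
\]
For $t\ge2$, expanding the square and using Cauchy--Schwarz give, respectively,
\begin{equation}\label{eq:Q}
Q_t=Q_{t-1}+\frac{-Q_{t-1}+2\ip{M_{t-1}}{\xi_t}+\|\xi_t\|^2}t,\qquad Q_t\le Q_{t-1}+\|\xi_t\|^2.
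\end{equation}

Work on the event of Proposition~\ref{prop:inc} at level $\epsilon/4$. For $x\in\C$, both $|W_t(x)|$
and $|\ip{\nabla W_t(x)}x|$ are at most
$\|\bar\xi_t\|\|x\|+\kappa_t\|x\|^2+\kappa_t\bar\rho\|x\|/t$. We bound these three terms by
$\frac\mu{32}\|x\|^2$, $\frac\mu{64}\|x\|^2$ and $\frac\mu{64}\|x\|^2$, plus remainders. By
H\ref{h2},
\begin{equation}\label{eq:off}
\max\{|W_t(x)|,|\ip{\nabla W_t(x)}x|\}\le\frac{f(x)}8+Z_t,\qquad Z_t=\frac{8Q_t}{\mu t}+r_t,
\end{equation}
where $r_t=\kappa_t\bar\rho^2\mathbf 1\{\kappa_t>\mu/64\}+16\kappa_t^2\bar\rho^2/(\mu t^2)$.

We claim that $B'=\max\{\sup_ttr_t,\sum_tr_t\}$ is at most $cB$. The second part of $r_t$ contributes
at most $c\ell^2\bar\rho^2n_\epsilon/\mu$. For the first part, let $t_0$ be the last $t$ with
$\kappa_t>\mu/64$, if there is one. From $\log(2t_0)\le\sqrt{2t_0}$ we get
$t_0\le c(n_\epsilon\ell^2/\mu^2)^2$. As $\kappa_t\le\kappa_{t_0}\sqrt{t_0/t}$ for $t\le t_0$, this
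part contributes at most $2t_0\kappa_{t_0}\bar\rho^2\le128t_0\kappa_{t_0}^2\bar\rho^2/\mu\le cB$.

Define $X_t=S_t(\theta_{t+1})$ and $Y_t=X_t+16Q_t/\mu+B'$. By \eqref{eq:off},
\begin{equation}\label{eq:sand}
\tfrac78\,th_{t+1}\le Y_t\le\tfrac98\,th_{t+1}+24Q_t/\mu+2B'.
\end{equation}

\subsection{The drift}
Let $t\ge2$, so that $t\gamma_t\ge4/3$. Compare $a_t$ with $\theta_t$ and with $0$, and use the
convexity of $f$ and \eqref{eq:off}. This gives
\[
g_t=\ip{\nabla F_t(\theta_t)}{\theta_t-a_t}\ge\max\{0,\tfrac78h_t-Z_t\}.
\]
Since $S_t(\theta_t)=X_{t-1}+h_t+\eta_t(\theta_t)$, smoothness yields
\[
X_t\le S_t(\theta_t)-t\gamma_tg_t+\frac{K^2L\bar\rho^2}{2t}
\le X_{t-1}-\frac{h_t}6+\eta_t(\theta_t)+\frac43Z_t+\frac{K^2L\bar\rho^2}{2t}.
\]
By \eqref{eq:Q}, $\frac43Z_t\le11(Q_{t-1}+\|\xi_t\|^2)/(\mu t)+\frac43r_t$. Put
$C_0=K^2L\bar\rho^2/2+27\sigma^2/\mu$. Adding the increment of $16Q_t/\mu$, we obtain
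\begin{equation}\label{eq:drift}
Y_t\le Y_{t-1}-\frac{h_t}{12}-\frac{4Q_{t-1}}{\mu t}+D_t+\frac{C_0}t+\frac43r_t,
\end{equation}
where $D_1=0$ and, for $t\ge2$,
\[
D_t=\Big[\eta_t(\theta_t)-\frac{h_t}{12}\Big]+\frac{32\ip{M_{t-1}}{\xi_t}-Q_{t-1}}{\mu t}
+\frac{27(\|\xi_t\|^2-\sigma^2)}{\mu t}.
\]

Write $\eta_t(x)=\int_0^1\ip{\nabla\eta_t(sx)}x\,ds$. By H\ref{h1} and Jensen's inequality,
\eqref{eq:subg} applies to $\eta_t(x)$ with $b=\sigma\|x\|$. As $\|\theta_t\|^2\le2h_t/\mu$, the
first term of $D_t$ is a $(24\sigma^2/\mu)$-sequence. The second is a $(1024\sigma^2/\mu)$-sequence,
by \eqref{eq:subg} and $\|M_{t-1}\|^2\le tQ_{t-1}$. The third is a $(27\sigma^2/\mu)$-sequence, by
Jensen's inequality. Hence $(D_t)$ is a $(1075\sigma^2/\mu)$-sequence.

Since $\gamma_1=1$, two applications of smoothness give
\[
X_1\le f_1(\theta_1)-\ip{\nabla f_1(\theta_1)}{\theta_1}+L\bar\rho^2/2\le L\bar\rho^2.
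\]
By Markov's inequality, $Q_1\le\sigma^2\log(4e/\epsilon)$ with probability at least $1-\epsilon/4$.
Together these bound $Y_1$. Now sum \eqref{eq:drift} over $2\le t\le T$, and use $Y_T\ge0$ and
Lemma~\ref{lem:ville}(a) at level $\epsilon/4$. This proves the regret bound.

For the anytime bound, the upper inequality in \eqref{eq:sand} gives
$\frac{Y_{t-1}}{14(t-1)}\le\frac{h_t}{12}+\frac{4Q_{t-1}}{\mu t}+\frac{B'}t$. Therefore
\[
Y_t\le\Big(1-\frac1{14(t-1)}\Big)Y_{t-1}+D_t+\frac{C_0+B'}t+\frac43r_t.
\]
Apply \eqref{eq:unroll} and Lemma~\ref{lem:ville}(b) with $\alpha=1/14$, $p=2$ and level
$\epsilon/4$. The lower inequality in \eqref{eq:sand} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Keep the notation of Appendix~\ref{app:finite}. By Remark~\ref{rem:inv} we may take $\Hs=I$, which
changes only the constants in H\ref{h1} and H\ref{h2}. Then $\lambda_U=\|P_U\Sigma P_U\|$ and
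$\tau_U=\tr(P_U\Sigma)$, and the rightmost inequalities in the theorem are clear. Put
\[
\nu=\nabla f(0),\qquad\varphi_t=\frac{\log\log(t+16)}t,\qquad G_t=1+\|\xi_t\|.
\]
Note that $\ip\nu x\ge0$ on $\C$ and $\sup_\C\|\nabla f_t\|=\OO(G_t)$. All asymptotic statements
below hold almost surely, with constants that may depend on the sample path.

\subsection{Local estimates}
The event used in Appendix~\ref{app:finite} almost surely holds for some
$\epsilon\in\{1/2,1/3,\dots\}$. The classical law of the iterated logarithm gives
$Q_t=\OO(\log\log t)$. Thus
\begin{equation}\label{eq:rough}
h_t,\ \|\theta_t\|^2,\ \|\bar\xi_t\|^2,\ Z_t=\OO(\varphi_t),\qquad X_t=\OO(\log\log t),\qquad
\sum_{t\le T}h_t=\OO(\log T).
\end{equation}
By Proposition~\ref{prop:inc} and H\ref{h3}, uniformly over $x,y\in\C$ in any neighborhood of $0$
that shrinks to $0$ as $t\to\infty$,
\begin{equation}\label{eq:loc}
\nabla F_t(y)-\nabla F_t(x)=y-x+o\big(\|y-x\|+1/t\big).
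\end{equation}

Next, we have
\begin{equation}\label{eq:crit}
\|x-P_Ux\|^2=o(f(x))\qquad\text{as }x\to0\text{ in }\C.
\end{equation}
Otherwise there are $\delta>0$ and nonzero $x_j\to0$ in $\C$ with
$\|x_j-P_Ux_j\|^2\ge\delta f(x_j)$. Then $0\le\ip\nu{x_j}\le f(x_j)\le\|x_j\|^2/\delta$, so every
limit point of $x_j/\|x_j\|$ lies in $U$. Hence $\|x_j-P_Ux_j\|^2=o(\|x_j\|^2)=o(f(x_j))$ by
H\ref{h2}, a contradiction.

Recall that a martingale converges on the event where its conditional variances are summable. Since
$\sum_{t\ge2}\varphi_t/\log^2t<\infty$, Kronecker's lemma shows that martingale differences with
conditional variances $\OO(\varphi_t)$ have partial sums $o(\log T)$. This applies to
$\eta_t(\theta_t)$, and to $\ip{P_EM_{t-1}}{\xi_t}/t$ for any fixed subspace $E$. Sum the identity
in \eqref{eq:Q} for the vectors $P_E\xi_t$, and apply the strong law to $\|P_E\xi_t\|^2$. We obtain
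\begin{equation}\label{eq:qsl}
\sum_{t\le T}\eta_t(\theta_t)=o(\log T),\qquad
\sum_{t\le T}\|P_E\bar\xi_t\|^2=(\tau_E+o(1))\log T.
\end{equation}

\subsection{Proof of the anytime bound \eqref{eq:lil}}
Fix $\beta\in(0,1/2]$. Let $x_t$ be an $\mathcal F_{t-1}$-measurable minimizer of $S_{t-1}$ over
$(1-\beta)\theta_t+\beta\C$. Write $x_t=(1-\beta)\theta_t+\beta b_t$ with $b_t\in\C$, and define
\[
\Gamma_t=\frac{S_t(\theta_{t+1})-S_t(x_{t+1})}\beta\ge0,\qquad\bar g_t=\frac{\Gamma_{t-1}}{t-1},
\qquad\Psi_t=\Gamma_t+\frac{\|P_UM_t\|^2}{2t}.
\]
We also use the predictable vectors
\[
u_t=\theta_t-b_t=\frac{\theta_t-x_t}\beta,\qquad m_t=\frac{P_UM_{t-1}}t,\qquad w_t=u_t+m_t.
\]

\textbf{Step 1: expansions.} From $F_{t-1}(x_t)\le F_{t-1}(\theta_t)$ and \eqref{eq:off} we get
$\frac78f(x_t)\le\frac98h_t+2Z_{t-1}$. Thus $f(x)=\OO(\varphi_t)$ for each
$x\in\{\theta_t,x_t,(1-\beta)\theta_t\}$. At these points, H\ref{h2}, H\ref{h3}, \eqref{eq:loc} and
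\eqref{eq:crit} give
\begin{equation}\label{eq:exp}
\begin{aligned}
\nabla F_{t-1}(x)&=\nu+\bar\xi_{t-1}+x+o(\sqrt{\varphi_t}),&
f(x)&=\ip\nu x+\tfrac12\|x\|^2+o(\varphi_t),\\
F_{t-1}(x)&=f(x)+\ip{\bar\xi_{t-1}}x+o(\varphi_t),&
\ip{\bar\xi_{t-1}}x&=\ip{m_t}x+o(\varphi_t).
\end{aligned}
\end{equation}
Also, $\|u_t\|^2$ and $\|w_t\|^2$ are $\OO(\varphi_t)$, while $\|w_t-P_Uw_t\|^2=o(\varphi_t)$.

The point $(1-\beta)\theta_t$ is a competitor of $x_t$, because $0\in\C$. Hence
$\bar g_t\ge\ip{\nu+m_t}{\theta_t}+(1-\frac\beta2)\|\theta_t\|^2-o(\varphi_t)$. Completing the square
and using $\ip\nu{\theta_t}\ge0$, we find
\begin{equation}\label{eq:dom}
\frac{\Psi_{t-1}}{t-1}=\bar g_t+\tfrac12\|m_t\|^2+o(\varphi_t)\ge(1-\beta)h_t-o(\varphi_t).
\end{equation}

\textbf{Step 2: increment of the regularized gap.} By definition,
\[
\beta(\Gamma_t-\Gamma_{t-1})=[S_t(\theta_{t+1})-S_t(\theta_t)]-[S_t(x_{t+1})-S_t(x_t)]
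+[f_t(\theta_t)-f_t(x_t)].
\]
For the first bracket, use smoothness and compare $a_t$ with $b_t$:
\[
S_t(\theta_{t+1})-S_t(\theta_t)\le-\gamma_t\ip{\nabla S_t(\theta_t)}{u_t}+\OO(1/t)
=-\gamma_t\ip{\nabla S_{t-1}(\theta_t)}{u_t}+\OO(G_t/t).
\]
For the second, put $\Delta=x_{t+1}-x_t=(1-\beta)\gamma_t(a_t-\theta_t)+\beta(b_{t+1}-b_t)$.
Integrating \eqref{eq:loc} gives, for large $t$,
\[
S_t(x_{t+1})-S_t(x_t)\ge\ip{\nabla S_t(x_t)}\Delta+\frac t4\|\Delta\|^2-\frac1t
\ge\ip{\nabla S_{t-1}(x_t)}\Delta-\frac{\|\nabla f_t(x_t)\|^2+1}t.
\]
The first-order condition at $x_t$, which needs no convexity, says that
$\ip{\nabla S_{t-1}(x_t)}{b-b_t}\ge0$ for all $b\in\C$. Taking $b=a_t$ and $b=b_{t+1}$ gives
$\ip{\nabla S_{t-1}(x_t)}\Delta\ge-(1-\beta)\gamma_t\ip{\nabla S_{t-1}(x_t)}{u_t}$. Therefore
\[
\Gamma_t-\Gamma_{t-1}\le-(t-1)\gamma_tJ_t+\frac{f_t(\theta_t)-f_t(x_t)}\beta+\OO(G_t^2/t),
\]
where $J_t=\beta^{-1}\ip{\nabla F_{t-1}(\theta_t)-(1-\beta)\nabla F_{t-1}(x_t)}{u_t}$.

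We now substitute $x_t=\theta_t-\beta u_t$ into \eqref{eq:exp}. Up to errors $o(\varphi_t)$,
\begin{gather*}
\bar g_t=\ip{\nu+\bar\xi_{t-1}+\theta_t}{u_t}-\tfrac\beta2\|u_t\|^2,\qquad
J_t=\bar g_t+(1-\tfrac\beta2)\|u_t\|^2,\\
\beta^{-1}\big(f(\theta_t)-f(x_t)\big)=\bar g_t-\ip{m_t}{u_t}.
\end{gather*}
Moreover, $\beta^{-1}(\eta_t(\theta_t)-\eta_t(x_t))=\ip{u_t}{\xi_t}+\zeta_t$, where $\zeta_t$ is a
martingale difference with the predictable bound
$|\zeta_t|\le\ell\max\{\|\theta_t\|,\|x_t\|\}\|u_t\|=\OO(\varphi_t)$. For large $t$ we have
$(t-1)\gamma_t\ge3/2$, and $\frac32(1-\frac\beta2)\ge1$. As $\bar g_t\ge0$, we conclude that
\begin{equation}\label{eq:gam}
\Gamma_t-\Gamma_{t-1}\le-\tfrac12\bar g_t-\|u_t\|^2-\ip{m_t}{u_t}+\ip{u_t}{\xi_t}+\zeta_t
+\OO(G_t^2/t)+o(\varphi_t).
\end{equation}

\textbf{Step 3: drift of the potential.} By \eqref{eq:Q} for the vectors $P_U\xi_t$, the increment of
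$\|P_UM_t\|^2/(2t)$ is at most $-\frac12\|m_t\|^2+\ip{m_t}{\xi_t}+G_t^2/t$. Adding this to
\eqref{eq:gam} gives
\[
\Psi_t-\Psi_{t-1}\le-\tfrac12\big(\bar g_t+\|u_t\|^2+\|w_t\|^2\big)+\ip{w_t}{\xi_t}+\zeta_t
+\OO(G_t^2/t)+o(\varphi_t).
\]
The equality in \eqref{eq:dom} shows that
$\Psi_{t-1}/(t-1)\le\bar g_t+\|u_t\|^2+\|w_t\|^2+o(\varphi_t)$. Hence, for any $\alpha\in(0,1/2)$,
\begin{equation}\label{eq:psi}
\Psi_t\le\Big(1-\frac\alpha{t-1}\Big)\Psi_{t-1}
+\Big[\ip{w_t}{\xi_t}-(\tfrac12-\alpha)\|w_t\|^2\Big]+\zeta_t+\OO(G_t^2/t)+o(\varphi_t).
\end{equation}

\textbf{Step 4: concentration.} Fix $\lambda>\lambda_U$. By H\ref{h1},
$\log\EE e^{\ip w{\xi_1}}=\frac12w^\top\Sigma w+o(\|w\|^2)$ as $w\to0$. Split $w$ along $U$ and
$U^\perp$ and apply Young's inequality. We find $r,A>0$ such that
\[
\log\EE e^{\ip w{\xi_1}}\le\tfrac\lambda2\|w\|^2+A\|w-P_Uw\|^2\qquad\text{for }\|w\|\le r.
\]
With $v=\lambda/(1-2\alpha)$, it follows that
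\[
D_t'=\Big[\ip{w_t}{\xi_t}-(\tfrac12-\alpha)\|w_t\|^2-\tfrac Av\|w_t-P_Uw_t\|^2\Big]
\mathbf 1\{\|w_t\|\le rv\}
\]
is a $v$-sequence. By Step 1, the bracket in \eqref{eq:psi} equals $D_t'+o(\varphi_t)$.

Apply \eqref{eq:unroll} pathwise to \eqref{eq:psi}, starting from a large enough time. The weighted
sum of the terms $o(\varphi_s)$ is $o(\log\log t)$. That of the terms $G_s^2/s$ is $\OO(1)$, by the
strong law and summation by parts. That of the terms $\zeta_s$ tends to zero, because
$\sum_ss^{2\alpha}\varphi_s^2<\infty$ makes $\sum_ss^\alpha\zeta_s$ converge. Finally,
Lemma~\ref{lem:ville}(b) almost surely holds for $(D'_t)$ at some level $\epsilon$. Thus
\[
\limsup_{t\to\infty}\frac{\Psi_t}{\log\log t}\le\frac{2^\alpha p\lambda}{1-2\alpha}.
\]
Let $\alpha\downarrow0$, $p\downarrow1$ and $\lambda\downarrow\lambda_U$ along sequences. By
\eqref{eq:dom}, $(1-\beta)\limsup th_t/\log\log t\le\lambda_U$. Letting $\beta\downarrow0$ along a
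sequence proves \eqref{eq:lil}.\qed

\subsection{Proof of the regret bound \eqref{eq:reg}}
Write $\Av[y_t]=(\log T)^{-1}\sum_{t\le T}y_t/t$. By summation by parts, if the arithmetic means of
$(y_t)$ converge, then $\Av[y_t]$ has the same limit. Put $N_t=-\ip{\nabla S_t(\theta_t)}{a_t}$. Then
$N_t\ge0$ and $g_t=\ip{\nabla F_t(\theta_t)}{\theta_t}+N_t/t$.

\textbf{Step 1: a balance identity.} Since $t(\theta_{t+1}-\theta_t)=Ka_t+o(1)$, estimate
\eqref{eq:loc} gives
\begin{align}
X_t-X_{t-1}&=h_t+\eta_t(\theta_t)-t\gamma_tg_t+\frac{K^2\|a_t\|^2+o(1)}{2t},\label{eq:dX}\\
\nabla S_{t+1}(\theta_{t+1})-\nabla S_t(\theta_t)&=Ka_t+\nu+\xi_{t+1}+o(1).\label{eq:dz}
\end{align}
Sum \eqref{eq:dX}, and use \eqref{eq:rough} and \eqref{eq:qsl}. As $g_t\ge0$, we first get
$\sum_{t\le T}g_t=\OO(\log T)$. We may then replace $t\gamma_t$ by its limit $K$, which yields
\begin{equation}\label{eq:bal}
\frac1{\log T}\sum_{t\le T}\big(K\ip{\nabla F_t(\theta_t)}{\theta_t}-h_t\big)
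+\Av\Big[KN_t-\frac{K^2}2\|a_t\|^2\Big]\longrightarrow0.
\end{equation}
By \eqref{eq:loc} and \eqref{eq:crit},
\[
\ip{\nabla F_t(\theta_t)}{\theta_t}=h_t+\tfrac12\|\theta_t\|^2+\ip{P_U\bar\xi_t}{\theta_t}
+o\big(h_t+\|\bar\xi_t\|^2+t^{-2}\big).
\]
The two middle terms add up to at least $-\frac12\|P_U\bar\xi_t\|^2$, and the errors sum to
$o(\log T)$. Hence \eqref{eq:qsl} and \eqref{eq:bal} give
\begin{equation}\label{eq:bal2}
(K-1)\frac{T\Reg_T}{\log T}+\Av\Big[KN_t-\frac{K^2}2\|a_t\|^2\Big]\le\frac K2\tau_U+o(1).
\end{equation}
In particular, $\Av[N_t]=\OO(1)$. To obtain \eqref{eq:reg}, it now suffices to prove that
\begin{equation}\label{eq:surplus}
\liminf_{T\to\infty}\Av\Big[KN_t-\frac{K^2}2\|a_t\|^2\Big]\ge\frac{\tau_V}2.
\end{equation}

\textbf{Step 2: the atoms concentrate on $\C^\star$.} The update reads
$Ka_t=(t+K-1)\theta_{t+1}-(t-1)\theta_t$. Therefore
\[
K\sum_{t\le T}a_t=T\theta_{T+1}+(K-1)\sum_{t\le T}\theta_{t+1}=o(T).
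\]
So every weak limit point of the empirical distributions of $a_1,\dots,a_T$ is a probability measure
on $\C$ with mean $0$. Its mean lies in the relative interior of the convex hull of its support. A
face of $\C$ that meets the relative interior of a convex subset of $\C$ contains that subset
\cite[Theorem 18.1]{rock}. The measure is thus carried by $\C^\star$. By compactness, the arithmetic
means of $d_t=\operatorname{dist}(a_t,\C^\star)$ tend to zero.

\textbf{Step 3: an energy balance on the face.} Let $z_t=P_V\nabla S_t(\theta_t)$. The definition of
$a_t$ gives $\ip{z_t}b\ge-N_t$ for every $b\in\C^\star$. Since $\C^\star$ contains a ball of $V$
centered at $0$, of some radius $\delta>0$,
\begin{equation}\label{eq:z}
\delta\|z_t\|\le N_t,\qquad\ip{z_t}{a_t}\ge-N_t-\|z_t\|d_t.
\end{equation}
As $P_V\nu=0$, we have $z_t=o(t)$, and \eqref{eq:dz} gives
\[
\Delta_t:=z_{t+1}-z_t=KP_Va_t+P_V\xi_{t+1}+o(1).
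\]

Fix $R>0$. Let $\psi$ be the Huber function, equal to $\frac12\|z\|^2$ for $\|z\|\le R$ and to
$R\|z\|-R^2/2$ otherwise. Let $I_t$ be the indicator of $\max\{\|z_t\|,\|z_{t+1}\|\}>R$. Since $\psi$
is convex, and quadratic on the ball of radius $R$,
\[
\psi(z_{t+1})-\psi(z_t)\ge\ip{\nabla\psi(z_t)}{\Delta_t}+\tfrac12(1-I_t)\|\Delta_t\|^2.
\]
We have $\nabla\psi(z)=\min\{1,R/\|z\|\}z$, so \eqref{eq:z} gives
$\ip{\nabla\psi(z_t)}{a_t}\ge-N_t-Rd_t$. Also $\|P_Va_t\|^2\ge\|a_t\|^2-d_t^2$. Expanding
$\|\Delta_t\|^2$ and rearranging, we obtain
\begin{align*}
KN_t-\frac{K^2}2\|a_t\|^2\ge{}&\tfrac12\|P_V\xi_{t+1}\|^2-\tfrac12I_t\|\Delta_t\|^2\\
&-[\psi(z_{t+1})-\psi(z_t)]+\ip{\nabla\psi(z_t)+KP_Va_t}{\xi_{t+1}}-\OO(d_t)-o(G_{t+1}).
\end{align*}

Each term on the second line has arithmetic means tending to zero. The first telescopes, and
$\psi(z_t)\le R\|z_t\|=o(t)$. The second is a martingale difference with bounded variance. The last
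two are handled by Step 2 and the strong law.

On the first line, $\Av[\|P_V\xi_{t+1}\|^2]\to\tau_V$ and $\Av[\|\Delta_t\|^4]=\OO(1)$ by the strong
law. By \eqref{eq:z}, $\Av[I_t]\le\Av[N_t+N_{t+1}]/(\delta R)$. Cauchy--Schwarz then gives
$\limsup\Av[I_t\|\Delta_t\|^2]=\OO(R^{-1/2})$, with a constant independent of $R$. Letting
$R\to\infty$ along the integers proves \eqref{eq:surplus}.\qed

\section{Proof of Theorem~\ref{thm:lower}}
Change variables so that $\Hs=I$. Then $\theta^\star$ is the projection of $\vartheta$ onto $\C$.

\textbf{Reduction to estimation.} If $\vartheta$ is interior, then $U=V=\RR^n$. Suppose that $\C$ is
a polytope. The dimensions of a face and of its normal cone add up to $n$, so the sum of the face and
the relative boundary of that cone is a null set. Outside these finitely many null sets,
$-\nabla f(\theta^\star)=\vartheta-\theta^\star$ lies in the relative interior of the normal cone of
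$\C^\star$. Then $\C^\star$ is the set of minimizers of $\ip{\nabla f(\theta^\star)}\cdot$ on $\C$,
and $U=V$.

In both cases $\vartheta-\theta^\star\perp V$, so
$2h_t\ge\|\theta_t-\theta^\star\|^2\ge\|P_V(\theta_t-\vartheta)\|^2$. Only finitely many subspaces
$V$ occur. It therefore suffices to fix $V\ne\{0\}$ and to show that, for almost every
$\vartheta\in\RR^n$, almost surely
\begin{equation}\label{eq:est}
\liminf_{T\to\infty}\frac{\sum_{t\le T}\|P_V(\theta_t-\vartheta)\|^2}{\log T}\ge\tau_V,\qquad
\limsup_{t\to\infty}\frac{t\|P_V(\theta_t-\vartheta)\|^2}{2\log\log t}\ge\lambda_V.
\end{equation}

Draw $\vartheta\sim\mathcal N(0,\Sigma)$. By Fubini's theorem, it is enough to prove \eqref{eq:est}
almost surely under the joint law. Let $\mathcal G_t$ be generated by $\omega_1,\dots,\omega_{t-1}$
and the random seed of the algorithm. Given $\mathcal G_t$, the law of $\vartheta$ is
$\mathcal N(\hat\vartheta_t,\Sigma/t)$, where $\hat\vartheta_t=t^{-1}\sum_{s<t}\omega_s$. With
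$\xi_t=\vartheta-\omega_t$ and $M_t=\sum_{s\le t}\xi_s$, we have
$\hat\vartheta_t-\vartheta=-(M_{t-1}+\vartheta)/t$.

\textbf{Regret.} The vector $\delta_t=P_V(\theta_t-\hat\vartheta_t)$ is $\mathcal G_t$-measurable,
and
\begin{align*}
\|P_V(\hat\vartheta_t-\vartheta)\|^2-\|P_V(\theta_t-\vartheta)\|^2
={}&\big[2\ip{\delta_t}{\vartheta-\omega_t}-\tfrac12\|\delta_t\|^2\big]\\
&+\big[2\ip{\delta_t}{\omega_t-\hat\vartheta_t}-\tfrac12\|\delta_t\|^2\big].
\end{align*}
Given $\mathcal G_t$ and $\vartheta$, the vector $\vartheta-\omega_t$ is $\mathcal N(0,\Sigma)$.
Given $\mathcal G_t$ alone, $\omega_t-\hat\vartheta_t$ is $\mathcal N(0,(1+1/t)\Sigma)$. Each bracket
is thus an $8\|\Sigma\|$-sequence in its own filtration. By Lemma~\ref{lem:ville}(a), its partial
sums are almost surely bounded above. The second relation in \eqref{eq:qsl}, which concerns only the
noise, gives $\sum_{t\le T}\|P_V(\hat\vartheta_t-\vartheta)\|^2=(\tau_V+o(1))\log T$. This proves the
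first half of \eqref{eq:est}.

\textbf{Anytime error.} Choose a unit vector $u\in V$ with $u^\top\Sigma u=\lambda_V$. Fix
$q\in(0,1)$ and a large integer $R$, and put $t_j=R^j$. Given $\mathcal G_{t_j}$, the variable
$\ip u{\hat\vartheta_{t_{j+1}}-\theta_{t_j}}$ is Gaussian with variance
$s_j^2=\lambda_V(1-1/R)/t_j$. Whatever its mean, its absolute value exceeds $s_j\sqrt{2q\log j}$ with
conditional probability at least $\mathbb P(\mathcal N(0,1)>\sqrt{2q\log j})$. These probabilities
are not summable, and the event is $\mathcal G_{t_{j+1}}$-measurable. By L\'evy's conditional
Borel--Cantelli lemma, it occurs infinitely often.

On the other hand, the law of the iterated logarithm gives
$\ip u{\hat\vartheta_{t_{j+1}}-\vartheta}^2\le(2+o(1))\lambda_V\log j/(Rt_j)$. Since
$\log\log t_j\sim\log j$, the triangle inequality bounds the upper limit in \eqref{eq:est} from below
by $\lambda_V\big(\sqrt{q(1-1/R)}-R^{-1/2}\big)^2$. Let $q\uparrow1$ and $R\to\infty$.\qed

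\section{Proof of Proposition~\ref{prop:tri}}
Here $\theta^\star=\nu=0$, $\Hs=I$, $\xi_t=(\omega_t,0)$, $U=\RR^2$ and $V=\{0\}$. We use the notation
of Appendix~\ref{app:main}. Write $\bar\omega_t=t^{-1}\sum_{s\le t}\omega_s$ and
$\nabla F_t(\theta_t)=\theta_t+(\bar\omega_t,0)=(p_t,y_t)$. Then $N_t=\max\{0,t|p_t|-qty_t\}$.

We first show that $N_t$ is bounded. If $N_t>0$, then $a_t=(-\operatorname{sign}p_t,q)$. For large
$t$, \eqref{eq:dz} and $K\ge2$ then give $(t+1)y_{t+1}\ge ty_t\ge0$ and
$(t+1)|p_{t+1}|\le\max\{t|p_t|,K+2\}$. Hence $N_{t+1}\le\max\{N_t,K+2\}$. If $N_t=0$, then
$N_{t+1}=\OO(1)$ by \eqref{eq:dz}.

Since $N_t>0$ forces $d_t=\|a_t\|\ge1$, both $N_t$ and $\|a_t\|^2$ are $\OO(d_t)$. By Step 2 of the
proof of \eqref{eq:reg}, $\Av[N_t]\to0$ and $\Av[\|a_t\|^2]\to0$. Now
$\ip{\nabla F_t(\theta_t)}{\theta_t}=2h_t-\bar\omega_t^2+\bar\omega_tp_t$, so \eqref{eq:bal} and
\eqref{eq:qsl} give
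\[
(2-1/K)\sum_{t\le T}h_t=\log T-\sum_{t\le T}\bar\omega_tp_t+o(\log T).
\]
Finally, $\bar\omega_tp_t\le|\bar\omega_t|(qy_t+N_t/t)\le q(h_t+\bar\omega_t^2/2)+N_t/t$.
Substituting this bound gives $(2-1/K+q)\sum_{t\le T}h_t\ge(1-q/2-o(1))\log T$.\qed

\end{document}
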